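# Online Learning with Feedback Graphs: The Shape of the Regret Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Kocák and Carpentier (2023) determined the minimax regret of every feedback graph with self-loops, at every horizon $T$, up to a factor of order $\log^{11}N$, where $N$ is the number of actions. Minimax regret asks for the same guarantee against every action. We determine which *vectors* of guarantees, one per action, can hold simultaneously. An explicit packing inequality describes this region for every directed graph and every horizon, up to a factor
$$O\big(\sqrt{\log\min\{n,T\}}\,(\log\log n)^{3/2}\big).$$
Here $n=N$ if all guarantees are at least $\sqrt T$, and $n\le 2N\sqrt T$ in general. Taking equal guarantees gives the minimax regret with the same accuracy. For undirected graphs the factor is $O((\log\log n)^{3/2})$. Our description holds for both i.i.d. losses and adaptive adversaries, and we show that no such description can avoid a doubly logarithmic factor.

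## 1 Introduction

A learner plays a game with $N$ actions for $T$ rounds. In round $t$ it selects an action $i_t$, pays the loss $\ell_{t,i_t}\in[0,1]$, and sees some coordinates of the loss vector. Its regret against action $i$ is
$$R_{T,i}\triangleq\mathbb E\Big[\sum_{t\in[T]}(\ell_{t,i_t}-\ell_{t,i})\Big].$$

The minimax problem concerns $\max_iR_{T,i}$. Often the actions are not equally important: one may be an established default, and others may be speculative. We then want to know for which *targets* $B=(B_1,\dots,B_N)$ a single learner guarantees $R_{T,i}\le B_i$ for all $i$. The boundary of this set is the Pareto frontier of regret, and the minimax regret is its diagonal point. What is known depends on the feedback.

**Full-information feedback.** The minimax rate is $\sqrt{T\log N}$. Favoring an action is cheap: constant regret against it costs only logarithmic factors against the others (Even-Dar et al., 2008). Koolen (2013) studies the frontier and computes it for two actions.

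**Bandit feedback.** The minimax rate is $\sqrt{NT}$, and favoring an action is expensive. Lattimore (2015) shows that the stochastic frontier is governed by the inequalities $B_j\ge\min\{T,\sum_{i\ne j}T/B_i\}$, and gives a partial adversarial counterpart.

**Graph feedback.** In the model of Mannor and Shamir (2011), an action reveals the losses of its out-neighbors. At long horizons the minimax rate is $\sqrt{\alpha T}$ up to logarithms, where $\alpha$ is the independence number (Alon et al., 2015). Kocák and Carpentier (2023) extend the characterization to all horizons. The logarithms have been sharpened in special cases: Eldowa et al. (2023) prove $O(\sqrt{\alpha T(1+\log(N/\alpha))})$ for undirected graphs, and Chen et al. (2023) find the exact order for disjoint cliques. Recent work treats switching costs (Cesa-Bianchi et al., 2026) and small losses (Zhang et al., 2026). We know of no earlier description of the frontier for general graphs.

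### 1.1 Contribution

We strengthen the main theorem of Kocák and Carpentier (2023) in two ways. First, Theorems 3.1 and 4.1 characterize the whole frontier, for every directed graph and horizon. Second, the characterization is more accurate. At the diagonal point, the ratio of the upper bound to the lower bound falls from $\log^{11}N$ to at most $(\log N)^{1/2+o(1)}$. For a fixed horizon it grows only doubly logarithmically with $N$ (Corollary 5.1).

Theorem 5.2 shows that the i.i.d. and adaptive frontiers can differ by a factor of order $\sqrt{\log\log N}$, even on undirected graphs.

Our learner comes from the minimax theorem. Unlike the Exp3-EX algorithm of Kocák and Carpentier, it is not claimed to run in polynomial time.

## 2 Problem Setting

Let $G=([N],E)$, with $N\ge2$, be a directed graph containing all self-loops. The learner knows $G$ and $T$. Playing $j$ reveals the losses of $N_j^{out}=\{i:(j,i)\in E\}$, and we write $N_i^{in}=\{j:(j,i)\in E\}$.

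We consider three classes of environments. Loss vectors may be i.i.d. over the rounds, chosen by an oblivious adversary, or chosen by an adaptive adversary that sees the past actions. Each class contains the previous one.

### 2.1 Auxiliary Definitions and Statements

**Definition 2.1.** A target $B\in[1,\infty)^N$ is *achievable* for a class of environments if some learner has $R_{T,i}\le B_i$ for every $i$ and every environment in the class.

We label the actions so that $b\triangleq B_1=\min_iB_i$, and call action $1$ the *favorite*. Targets of size at least $T$ impose no constraint, so we put
$$\mathcal I\triangleq\{i\ne1:B_i<T\}.$$
We also set
$$n\triangleq N\lceil\sqrt T/b\rceil,\quad \kappa\triangleq1+\log n,\quad \lambda\triangleq1+\log\kappa,\quad \Lambda\triangleq1+\log\min\{n,T\}.$$

Let $h(x)\triangleq1+\max\{0,\log(1/x)\}$, with $0\cdot h(0)=0$. For a vector $x$ and a set $A$, we write $x(A)=\sum_{i\in A}x_i$, and $x\mathbf 1_A$ for the restriction of $x$ to $A$. The symbols $c$ and $C$ denote positive universal constants, which $\lesssim$ and $\asymp$ hide.

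### 2.2 Bounds by Kocák and Carpentier (2023) and Motivational Example

Let $\delta^A(J)$ be the least number of vertices of $A$ that together observe $J$. The result we improve is the following.

**Proposition 2.2** (Kocák and Carpentier, 2023). *The minimax regret against oblivious adversaries lies between $cR^*/\log N$ and $CR^*\log^{10}N$, where*
$$R^*=\max_{I\subseteq[N]}\min_{J\subseteq I}\max\Big\{\sqrt{\delta^I(J)\,T},\ \delta^{[N]}(I\setminus J)^{1/3}T^{2/3}\Big\}.$$

Consider a large star, in which the hub observes everything and each leaf observes only itself. Here $R^*=T^{2/3}$. If we ask for regret $b\ll T^{2/3}$ against one leaf, the learner can rarely afford the hub, and its regret against other leaves rises to about $T/\sqrt b$. If we favor the hub instead, the rate $T^{2/3}$ survives. A description of the frontier must therefore record what each favored action observes. We return to this example in Section 5.2.

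### 2.3 Problem Complexity

To meet its target, the learner must estimate the mean loss of action $i$ to precision $B_i/T$. This takes about $T^2/B_i^2$ observations. If $i$ is suboptimal by $B_i/T$, collecting them by playing $i$ costs $T/B_i$.

On a graph, observations are shared. We give each action a share $x_i$ of this cost, subject to packing constraints. An action with a small share competes with many others, so it must be tested with higher confidence. This contributes a factor $h(x_i)$.

**Definition 2.3.** For $x\ge0$ supported on $\mathcal I$, let
$$\mathrm{load}_j(x)\triangleq\sum_{i\in N_j^{out}}B_ix_i,\qquad \mathrm{cost}(x)\triangleq\sum_i\frac{T}{B_i}\,x_ih(x_i).$$
We call $x$ a *$B$-packing* if $\mathrm{load}_j(x)\le T$ for all $j$, and $\mathrm{load}_j(x)\le B_j$ whenever $x_j>0$. The target $B$ is *admissible* if
$$\mathrm{cost}(x)\le B_j+\mathrm{load}_j(x)\quad\text{for every $B$-packing $x$ and every }j\in[N].\tag{1}$$

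The right side of (1) is what the learner has available when $j$ is optimal: its regret allowance, and the observations that $j$ provides for free. Because of the self-loops, every packing lies in $[0,1]^N$.

## 3 Lower Bound

Admissibility is necessary, up to a small factor, even for the weakest class of environments.

**Theorem 3.1.** *There is a universal constant $C$ such that, for every graph and horizon, if $B$ is achievable for i.i.d. losses, then $C\sqrt\lambda\,B$ is admissible.*

*Proof idea.* As in Lattimore (2015), we charge all exploration to an environment in which $j$ is optimal. To recognize that $i$ is optimal instead, the learner must raise a likelihood ratio to about $e^{h(x_i)/4}$. It could try to save effort by finding one action that observes many of the promising actions. A product martingale shows that such an action is unlikely to exist. The proof is in Appendix A.

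## 4 Algorithm

We reduce the problem to a Bayesian one, as in Bubeck et al. (2015) and Lattimore and Szepesvári (2019), and use Thompson sampling with added exploration. The analysis builds on Russo and Van Roy (2016) and its versions for graphs (Liu et al., 2018; Bubeck and Sellke, 2019).

### 4.1 Main Algorithm

We may assume that $\mathcal I\ne\emptyset$, since otherwise playing the favorite suffices. We may also assume that losses are binary, because the learner can replace each observed loss by a Bernoulli variable with that mean.

Consider the finite zero-sum game in which the adversary selects a comparator $i^*\in\mathcal I\cup\{1\}$ and a deterministic adaptive strategy. Its payoff is $R_{T,i^*}-\Gamma B_{i^*}$. By the minimax theorem, $\Gamma B$ is achievable (for $\Gamma\ge1$) if for every prior on these choices some learner has
$$\mathbb E\sum_t(\ell_{t,i_t}-\ell_{t,i^*})\le\Gamma\bar B,\qquad \bar B\triangleq\mathbb E B_{i^*}.\tag{2}$$

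Fix a prior, and let $\mathcal F_t$ be the history before round $t$.

**Algorithm 1.** In each round $t$:

1. Compute $p_{t,i}=\mathbb P(i^*=i\mid\mathcal F_t)$ and $\bar B_t=\sum_ip_{t,i}B_i$.
2. Compute the vectors $u_t^0,u_t^1,u_t^2$ of Section 4.2, each of mass $\varepsilon_t=\bar B_t/T\le1$. Let $u_t$ be their sum.
3. Draw $i_t$ from $(p_t+u_t)/(1+3\varepsilon_t)$.

### 4.2 Mixing Distribution and Exploration

The vector $u_t^0$ is a minimum fractional dominating vector of $\mathcal I$, rescaled to mass $\varepsilon_t$. Such exploration appears in Chen et al. (2021).

The other two vectors solve a proportional fairness program of the type introduced by Eisenberg and Gale (1959). For $A\subseteq\mathcal I$, let $v(A)$ maximize
$$\sum_{i\in A}B_ip_{t,i}\log\big((p_t+v)(N_i^{in})\big)\quad\text{over }v\ge0\text{ of mass }\varepsilon_t.\tag{3}$$
Terms with $p_{t,i}=0$ are omitted, here and below. Set $z_0=\kappa^{10}$ and
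$$u_t^1=v(\mathcal I),\qquad u_t^2=v(A_t),\qquad A_t=\Big\{i\in\mathcal I:(p_t+u_t^1)(N_i^{in})\le\frac{T}{z_0B_i^2}\Big\}.$$
Thus $u_t^2$ serves the actions that are still observed far too rarely for their targets.

### 4.3 Main Upper Bound Theorem

**Theorem 4.1.** *There is a universal constant $C$ such that, for every graph and horizon, if $B$ is admissible, then $C\lambda\sqrt\Lambda\,B$ is achievable against adaptive adversaries. If the graph is undirected, then $C\lambda B$ is achievable.*

*Proof idea.* Let $P_{t,i}=(p_t+u_t)(N_i^{in})$. The ratios $p_{t,i}/P_{t,i}$ almost form a packing, so (1) limits the posterior mass of poorly observed actions. Using this one round at a time would lose a full logarithm. We instead follow each action through time. The posterior is a martingale, so an action whose in-neighbors have little mass now cannot expect them to have much later. This controls the edges that our packings can contain over the rest of the game. The proof is in Appendix B.

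## 5 Discussion

Theorems 3.1 and 4.1 describe the achievable targets in all three classes of environments, up to a factor $O(\lambda^{3/2}\sqrt\Lambda)$. For undirected graphs the factor is $O(\lambda^{3/2})$. The results stated in this section are proved in Appendix C.

### 5.1 Regime when the Targets are Equal

For $\Delta\in(0,1]$, let $H_\Delta$ be the maximum of $\sum_ix_ih(x_i)$ over all $x\ge0$ such that $x(N_j^{out})\le1/\Delta$ for all $j$, and $x(N_j^{out})\le1$ whenever $x_j>0$. Define
$$S^*\triangleq\sup_{0<\Delta\le1}\min\{T\Delta,\ H_\Delta/\Delta\}.$$

**Corollary 5.1.** *Take $n=N$. In each of the three classes of environments, the minimax regret $R_T$ satisfies*
$$S^*/\sqrt\lambda\ \lesssim\ R_T\ \lesssim\ \lambda\sqrt\Lambda\,S^*.$$
*For undirected graphs the factor $\sqrt\Lambda$ can be omitted.*

The improvement is largest for large graphs. If $\log N=T^a$ with $0<a<1$, the bounds in Proposition 2.2 differ by a power of $T$. Those in Corollary 5.1 differ by $O(\log^2T)$.

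### 5.2 Regime when the Targets are Unequal

**Example 1.** With bandit feedback, every $x\in[0,1]^{\mathcal I}$ is a packing. Condition (1) becomes $\sum_{i\in\mathcal I}T/B_i\le b$, the trade-off found by Lattimore (2015).

**Example 2.** With full information, maximizing $\mathrm{cost}(x)-\mathrm{load}_j(x)$ one coordinate at a time shows that $B$ is admissible whenever
$$\sum_{i\in\mathcal I}\frac T{B_i}e^{-B_i^2/T}\le b.$$
For instance, $b=1$ is compatible with $B_i=\sqrt{T\log(NT)}$ for all other actions.

**Example 3.** Take the star with $N\ge T+2$, and give every action except the favorite the target $\beta<T$. Every packing has mass at most $T/\beta$. By Jensen's inequality and the uniform packing on the non-favorite leaves, the largest cost is of order $(T/\beta)^2\log(eN\beta/T)$.

If the favorite is a leaf, its load is zero, so $B$ is admissible exactly when $b$ is at least this largest cost. If the favorite is the hub, the calculation of Example 2 applies to $j=1$. Then $b=1$ and $\beta=C(\log N)^{1/3}T^{2/3}$ are admissible together.

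### 5.3 Accuracy of the Characterization

We do not claim that the powers of $\lambda$ and $\Lambda$ are optimal. However, no description that covers both i.i.d. losses and adaptive adversaries can be accurate to a constant.

**Theorem 5.2.** *There are undirected graphs with arbitrarily large $N$ on which, for infinitely many $T$, the minimax regret is $O(\sqrt{T\log N})$ for i.i.d. losses and $\Omega(\sqrt{T\log N\log\log N})$ against adaptive adversaries.*

The construction nests the unions of cliques studied by Chen et al. (2023). Chase et al. (2026) also use adaptivity to obtain a logarithmic factor, for bandits with expert advice.

## A Proof of Theorem 3.1

Fix a learner that achieves $B$. We first note that
$$B_i\gtrsim\sqrt T\qquad\text{for }i\ne1.\tag{4}$$
Indeed, give action $1$ loss $1/2$, give action $i$ Bernoulli losses of mean $1/2\pm1/(8\sqrt T)$, and give all others loss $1$. Pinsker's inequality yields $B_1+B_i\gtrsim\sqrt T$.

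We will show that every $B$-packing $x$ supported on $\{i:B_i\le T/32\}$ satisfies, for every $j$,
$$\mathrm{cost}(x)\lesssim\lambda\big(B_j+\mathrm{load}_j(x)\big).\tag{5}$$
This suffices. For $A\ge32$, every $AB$-packing is such a $B$-packing. Moreover, replacing $B$ by $AB$ divides the left side of (1) by $A$ and multiplies the right side by $A$.

**Step 1: Splitting the packing.** Remove $j$ from the support. If present, it contributes at most $T/B_j\lesssim B_j$ to the cost, by (4). Remove also every $i$ with $x_i\le n^{-2}$ or $B_i>n\sqrt T$. Since $xh(x)\le\min\{1,2\sqrt x\}$ on $[0,1]$, these contribute $O(N\sqrt T/n)=O(b)$ in total.

The remaining actions with $h(x_i)<16\lambda$ form the *coarse piece*, to which we assign $\eta=16$. Group the others by the conditions $h(x_i)\in[\eta,2\eta)$, for $\eta=16\lambda,32\lambda,\dots$. Split each group into nine *fine pieces* according to $\lfloor4\log(B_i)/\eta\rfloor\bmod9$. Since $h(x_i)\le2\kappa$, there are $O(\lambda)$ pieces. Hence (5) follows if every piece $I$ satisfies
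$$\eta T\sum_{i\in I}x_i/B_i\lesssim B_j+\mathrm{load}_j(x).\tag{6}$$

Fix a piece $I$. Set $c_k=B_k$ for $k\in I$, and $c_k=T$ for $k\notin I\cup\{j\}$. Then $\mathrm{load}_k(x)\le c_k$ for all $k\ne j$. For a fine piece we also have
$$B_i\le e^{\eta/4}c_k\qquad\text{for all }k\ne j\text{ and }i\in I\cap N_k^{out}.\tag{7}$$
This is clear if $k\notin I$. If $k\in I$, then $B_ix_i\le B_k$ gives $\log(B_i/B_k)<2\eta$, and the splitting modulo nine excludes the range $[\eta/4,2\eta)$.

**Step 2: Construction of the environments.** Let $\delta_i=8B_i/T\le1/4$. Under $\mathbb P_0$, action $j$ has loss $1/2$, the actions $i\in I$ have independent Bernoulli losses of mean $1/2+\delta_i$, and all others have loss $1$. Under $\mathbb P_i$, the mean of action $i\in I$ is changed to $1/2-\delta_i$.

The guarantee against $j$ gives
$$\mathbb E_0\sum_{t:\,i_t\ne j}c_{i_t}\le2TB_j.\tag{8}$$
Let $T_i$ be the number of plays of $i$. The guarantee against $i$ gives $\mathbb E_i[T-T_i]\le T/8$, so $\mathbb P_i(T_i\ge T/2)\ge3/4$.

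**Step 3: The information needed for one action.** Let $L_{t,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after round $t$, frozen once it exceeds $K=e^{\eta/4}$. An observation multiplies it by at most $3$, so $L_{t,i}\le3K$. Let $O_i$ count the observations of $i$ that enter $L_{T,i}$.

Each observation has Kullback–Leibler divergence at most $16\delta_i^2$, so $\mathbb E_i\log L_{T,i}\le16\delta_i^2\mathbb E_iO_i$. The negative part of $\log L_{T,i}$ has expectation at most $\mathbb E_i[1/L_{T,i}]/e=1/e$. Since $\eta\ge16$,
$$\mathbb P_i(i\text{ is frozen})\le64\delta_i^2\,\mathbb E_iO_i/\eta+1/4.$$
By a change of measure and Markov's inequality,
$$\mathbb P_i(i\text{ is not frozen},\ T_i\ge T/2)\le2K\,\mathbb E_0T_i/T.$$
The two probabilities sum to at least $3/4$. Multiplying by $\eta Tx_i/B_i$ and summing gives
$$\eta T\sum_{i\in I}\frac{x_i}{B_i}\lesssim\frac1T\sum_{i\in I}B_ix_i\,\mathbb E_iO_i+\sum_{i\in I}\frac{K\eta x_i}{B_i}\,\mathbb E_0T_i.\tag{9}$$
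In every piece $K\eta x_i\lesssim1$, and (4) gives $1/B_i\lesssim c_i/T$. By (8), the last sum in (9) is $O(B_j)$.

**Step 4: The information available in one round.** Put $M_t(k)=\sum_{i\in I\cap N_k^{out}}B_ix_iL_{t,i}$. Changing measure in each round,
$$\sum_{i\in I}B_ix_i\,\mathbb E_iO_i\le\mathbb E_0\sum_tM_{t-1}(i_t).\tag{10}$$
Since $\mathbb E_0M_t(j)\le\mathrm{load}_j(x)$, the rounds with $i_t=j$ contribute at most $T\,\mathrm{load}_j(x)$. It remains to show that the other rounds contribute $O(TB_j)$. For the coarse piece this follows from $M_t(k)\le3e^4c_k$ and (8).

For a fine piece, fix $k\ne j$ and let $v_{t,i}=\kappa B_ix_iL_{t,i}/c_k$ for $i\in I\cap N_k^{out}$. By (7) and $\eta\ge16\lambda$,
$$v_{t,i}\le3\kappa e^{1-\eta/2}\le1.$$
Given the past and the chosen action, the likelihood ratios are multiplied by independent factors of mean one. Hence $\prod_i(1+v_{t,i})$ is a nonnegative $\mathbb P_0$-martingale. Its initial value is at most $e^\kappa$, and it is always at least $\exp(\kappa M_t(k)/(2c_k))$.

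By Ville's inequality and a union bound, $M_t(k)\le12c_k$ for all $t$ and all $k\ne j$, except with probability $Ne^{-5\kappa}\le n^{-4}$. On the exceptional event we use $K\le n$ and $M_t(k)\le3KNn\sqrt T\le3n^3b$. With (8), this gives the bound $O(TB_j)$. Now (9) and (10) imply (6). ∎

## B Proof of Theorem 4.1

We verify (2) for Algorithm 1. Recall that $P_{t,i}=(p_t+u_t)(N_i^{in})\in[p_{t,i},4]$. Action $i$ is observed with probability at least $P_{t,i}/4$. For $i\in\mathcal I$, define
$$D_i=\frac{B_i^2}{T},\qquad x_{t,i}=\frac{p_{t,i}}{P_{t,i}},\qquad d_{t,i}=\frac1{D_iP_{t,i}},$$
and set $x_{t,i}=0$ outside $\mathcal I$. We call $d_{t,i}$ the *deficit* of $i$. Applying (1) to the $i$th unit vector with $j=1$ shows that $D_i\ge1/2$.

### B.1 Consequences of Admissibility

Let
$$W(x)=\sum_i\frac{x_i}{B_i},\qquad e(x)=\sum_k\frac{x_k\,\mathrm{load}_k(x)}{B_k^2}.$$

**Lemma B.1.** *Let $x\ge0$ be supported on $\mathcal I$, with all loads at most $\theta T$ for some $\theta\ge1$. Let $U=\{k:\mathrm{load}_k(x)\le\theta B_k\}$. Then, for every $j$,*
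$$\mathrm{cost}(x\mathbf 1_U)\le\theta B_j+\mathrm{load}_j(x).$$
*If moreover $h(x_i)\ge\eta$ on the support of $x$, then*
$$W(x)\le\frac{e(x)}\theta+\frac{\theta B_j+\mathrm{load}_j(x)}{\eta T}.$$

*Proof.* The vector $x\mathbf 1_U/\theta$ is a $B$-packing, and its cost is at least $\mathrm{cost}(x\mathbf 1_U)/\theta$. So (1) gives the first claim. The second follows because the coordinates outside $U$ contribute at most $e(x)/\theta$ to $W(x)$. ∎

**Lemma B.2.** *The following hold in every round.*

- *(a) $d_{t,i}\le4T^2$ for all $i\in\mathcal I$.*
- *(b) All loads of $x_t$ are at most $T$. For $A\subseteq\mathcal I$, we have $\sum_jp_{t,j}\mathrm{load}_j(x_t\mathbf 1_A)\le\sum_{i\in A}B_ip_{t,i}$.*
- *(c) For $z>0$, we have $\sum_{i\in\mathcal I}B_ip_{t,i}\mathbf 1\{h(x_{t,i})d_{t,i}\ge z\}\le6\bar B_t/z$.*
- *(d) The restriction of $x_t$ to $\{i:d_{t,i}\ge z_0\}$ has all loads at most $6T/z_0$.*

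*Proof.* We omit $t$ from the vectors.

(a) Let $w\ge0$ be supported on $\mathcal I$, with $w(N_k^{out})\le1$ for all $k$. The vector $(bw_i/B_i)_i$ is a $B$-packing with loads at most $b$ and cost at least $b\,w(\mathcal I)/T$. By (1) with $j=1$, we get $w(\mathcal I)\le2T$. By linear programming duality, $\mathcal I$ has a fractional dominating vector of mass at most $2T$. Thus $P_i\ge\varepsilon_t/(2T)\ge1/(2T^2)$.

(b) At a maximizer $v$ of (3), every partial derivative is at most the average of the partial derivatives under $v/\varepsilon_t$. Therefore, for every $k$,
$$\sum_{i\in A\cap N_k^{out}}\frac{B_ip_i}{(p+v)(N_i^{in})}\le\frac1{\varepsilon_t}\sum_{i\in A}B_ip_i.\tag{11}$$
Taking $A=\mathcal I$ proves the first claim. The second follows from $p(N_i^{in})\le P_i$.

(c) Let $A$ be the set in the indicator and $\beta=\sum_{i\in A}B_ip_i$. Put $x_i'=zD_ip_i/h(x_i)\le x_i$ on $A$, and $x_i'=0$ elsewhere. Apply Lemma B.1 to $x'$ with $\theta=2$. By (b), we have $\sum_jp_j\mathrm{load}_j(x')\le\beta$, and hence $\sum_{j\notin U}B_jp_j\le\beta/2$. Each $i\in A$ contributes at least $zB_ip_i$ to $\mathrm{cost}(x')$. Averaging the first claim of Lemma B.1 over $j\sim p$ gives
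$$z\beta/2\le2\bar B_t+\beta\le3\bar B_t.$$

(d) The proofs of (b) and (c) remain valid with $(p+u^1)(N_i^{in})$ in place of $P_i$. Hence $\sum_{i\in A_t}B_ip_i\le6\bar B_t/z_0$. Every action with $d_i\ge z_0$ lies in $A_t$, so (11) for $A_t$ proves the claim. ∎

### B.2 The Posterior Martingale

Call $f=(f_{t,i})$ *predictable* if $f_{t,i}$ is $\mathcal F_t$-measurable. For such $f$, write
$$\langle f\rangle=\mathbb E\sum_tf_{t,i^*}=\mathbb E\sum_{t,i}p_{t,i}f_{t,i}.$$
If $f\ge0$ and $\sum_tf_{t,j}\le Y$ always, then for every stopping time $\sigma$, on the event $\sigma\le T$,
$$\mathbb E\Big[\sum_{t\ge\sigma}p_{t,j}f_{t,j}\Bigm|\mathcal F_\sigma\Big]=\mathbb E\Big[\mathbf 1\{i^*=j\}\sum_{t\ge\sigma}f_{t,j}\Bigm|\mathcal F_\sigma\Big]\le Yp_{\sigma,j}.\tag{12}$$

A *bin* is an interval of the form $(a,2a]$ with $a>0$.

**Lemma B.3.** *Let $\mathcal E$ be an event determined by $i^*$, let $k$ be an action, and put*
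$$Z_t=\mathbb P(\mathcal E\mid\mathcal F_t),\qquad \Delta_t=\mathbb E[\ell_{t,k}\mid\mathcal F_t]-\mathbb E[\ell_{t,k}\mid\mathcal F_t,\mathcal E].$$
*For every $a>0$ and every stopping time $\sigma$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{t\ge\sigma}\mathbf 1\{a<Z_t\le2a\}P_{t,k}\Delta_t^2\Big]\le12\,\mathbb P(\mathcal E,\ \sigma\le T).$$

*Proof.* Let $Q$ be the law of the action and observations of round $t$ given $\mathcal F_t$, and let $Q'$ be their law given also $\mathcal E$. The action has the same distribution under both. Given an action in $N_k^{in}$, the two laws have total variation distance at least $|\Delta_t|$, so their Hellinger affinity is at most $1-\Delta_t^2/2$. By Bayes' rule,
$$\mathbb E\big[\sqrt{Z_t/Z_{t+1}}\mid\mathcal F_t,\mathcal E\big]=\sum_o\sqrt{Q(o)Q'(o)}\le1-P_{t,k}\Delta_t^2/8.$$
Given $\mathcal E$, the process $\min\{1,\sqrt{a/Z_t}\}$ is therefore a supermartingale with values in $[0,1]$. When $Z_t\in(a,2a]$, its expected decrease is at least $P_{t,k}\Delta_t^2/(8\sqrt2)$. Summing from $\sigma$ proves the lemma. ∎

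Let $\Delta_{t,i}$ be the quantity $\Delta_t$ for $\mathcal E=\{i^*=i\}$ and $k=i$. The sampling distribution is at most $p_t+u_t$ in each coordinate, so the left side of (2) is at most
$$3\bar B+\langle|\Delta|\rangle.$$

Suppose that $f\in[0,1]$ is predictable and that, for each $i$, $f_{t,i}$ vanishes unless $p_{t,i}$ lies in one of $M$ fixed bins. The Cauchy–Schwarz inequality and Lemma B.3 give
$$\langle f|\Delta|\rangle^2\le\langle fBP\Delta^2\rangle\Big\langle\frac f{BP}\Big\rangle\le12M\;\mathbb E\big[B_{i^*}\mathbf 1\{\exists t:f_{t,i^*}>0\}\big]\Big\langle\frac f{BP}\Big\rangle.\tag{13}$$
We will often use the identity $1/(B_iP_{t,i})=B_id_{t,i}/T$.

### B.3 Bounds Common to All Graphs

We bound $\langle|\Delta|\rangle$ by covering the pairs $(t,i)$ with several classes.

**The favorite.** Let $m_t=1-p_{t,1}$ and $m=m_1$. We may assume $m>0$.

By Ville's inequality, a round with $p_{t,1}\le1/2$ exists with probability at most $2m$. Consider the rounds with $p_{t,1}\in(a,2a]$, where $2a\le1/2$. Lemma B.3, with $\sigma$ the first such round, bounds their contribution to $\langle P\Delta^2\rangle$ by $48am$. Their contribution to $\langle1/P\rangle$ is at most $2mT$. By Cauchy–Schwarz and a sum over dyadic $a$, all rounds with $p_{t,1}\le1/2$ contribute $O(m\sqrt T)$.

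In the other rounds $P_{t,1}\ge1/2$. Also $p_{t,1}|\Delta_{t,1}|=m_t|\Delta_t|$, where $\Delta_t$ refers to $\mathcal E=\{i^*\ne1\}$ and $k=1$. Apply Lemma B.3 to this event. The range $m_t>m$ is covered by $O(h(m))$ bins, so it contributes $O(\sqrt{mh(m)\cdot mT})$. A bin $(a,2a]$ below $m$ contributes $O(\sqrt{a\cdot aT})$. The total for the favorite is thus $O(m\sqrt{Th(m)})$.

Let $i$ have the smallest target in $\mathcal I$, so that $\bar B\ge\max\{b,mB_i\}$. Apply (1), with $j=1$, to $m$ times the $i$th unit vector. This gives $Tmh(m)/B_i\le2\bar B$, and hence $m^2Th(m)\le2\bar B^2$. So the favorite contributes $O(\bar B)$. From now on $i\in\mathcal I$.

**Large posterior: $D_ip_{t,i}>1$.** On the bin $D_ip_{t,i}\in(2^k,2^{k+1}]$ we have $d_{t,i}\le2^{-k}$. By (13), this bin contributes $O(2^{-k/2}\bar B)$. The sum over $k\ge0$ is $O(\bar B)$.

**Small posterior: $p_{t,i}\le n^{-2}$.** Stopping each action at its first visit to $(a,2a]$ shows that $p_{t,i^*}$ visits this bin with probability at most $2aN$. On this bin, therefore, $\langle P\Delta^2\rangle\le24aN$ and $\langle1/P\rangle\le NT$. Summing over the bins gives $O(N\sqrt T/n)=O(\bar B)$.

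We call the remaining pairs *intermediate*. They satisfy
$$\tfrac12n^{-2}<D_ip_{t,i}\le1,\qquad D_i<n^2,\qquad d_{t,i}\le2n^2,\qquad h(x_{t,i})\lesssim\kappa.\tag{14}$$
In particular, they occupy $O(\kappa)$ bins for each action.

**Intermediate pairs with $d_{t,i}\le z_0$.** More generally, let $f$ be the indicator of a predictable class of intermediate pairs with $d_{t,i}\le z$, where $z\ge1$. Integrating Lemma B.2(c) over thresholds up to $O(\kappa z)$ gives $\langle fh(x)/(BP)\rangle\lesssim(\lambda+\log z)\bar B$. Since $x_{t,i}\le zD_ip_{t,i}$, the Cauchy–Schwarz inequality yields
$$\langle f|\Delta|\rangle^2\lesssim(\lambda+\log z)\,\bar B\,\Big\langle\frac{fBP\Delta^2}{h(zDp)}\Big\rangle.\tag{15}$$
For $z=z_0$, Lemma B.3 bounds the last factor by
$$12\bar B\sum_{0\le k\le C\kappa}\frac1{h(z_02^{-k})}\lesssim\lambda\bar B.$$
So these pairs contribute $O(\lambda\bar B)$.

### B.4 Directed Graphs

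By Lemma B.2(a), inequality (15) always applies with $z=4T^2$. Use it for the intermediate pairs with $zD_ip_{t,i}\le1$. Its last factor is then at most $12\bar B\sum_{0\le k\le C\kappa}1/h(2^{-k})\lesssim\lambda\bar B$. By (14), such pairs exist only if $T<n$, in which case $\log z\lesssim\Lambda$. They therefore contribute $O(\sqrt{\lambda(\lambda+\Lambda)}\,\bar B)=O(\lambda\sqrt\Lambda\,\bar B)$.

The other intermediate pairs have $p_{t,i}>\max\{n^{-2},1/(4T^3)\}$, so they occupy $O(\Lambda)$ bins. Since $p_{t,i}/4\le x_{t,i}\le1$, they split into $O(\Lambda)$ *slices*, defined by $x_{t,i}\in(\xi/2,\xi]$ for $\xi=1,\frac12,\frac14,\dots$

Fix a slice and let $\eta=h(\xi)$. Give each action $i$ a clock that starts at zero and advances by $\eta/(B_i^2P_{t,i})$ whenever $(t,i)$ is in the slice. Let $J_0=[0,1]$, and $J_k=[2^{k-1},2^k]$ for $k\ge1$. Let $f_{t,i}^k$ be the fraction of the step in round $t$ that lies in $J_k$, or zero if there is no step. These weights are predictable. Define
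$$x_{t,i}^k=f_{t,i}^kx_{t,i},\qquad \mu_k=\Big\langle\frac{\eta f^k}{BP}\Big\rangle=\eta\,\mathbb E\sum_tW(x_t^k),\qquad \rho_k=\mathbb E\big[B_{i^*}\mathbf 1\{\exists t:f_{t,i^*}^k>0\}\big].$$

Thus $\mu_k$ is the expectation of $B_{i^*}$ times the length of $J_k$ covered by the clock of $i^*$. A clock that enters $J_k$ has covered all of $J_{k-1}$. Hence
$$\mu_0\le\bar B,\qquad |J_{k-1}|\,\rho_k\le\mu_{k-1}.\tag{16}$$

Fix $k\ge1$, and let $\sigma_i$ be the first round with $f_{t,i}^k>0$. Then
$$\eta\sum_te(x_t^k)\le\sum_iB_i\xi\sum_{t\ge\sigma_i}\sum_{j\in N_i^{in}}p_{t,j}\,\frac{\eta f_{t,j}^k}{B_j^2P_{t,j}}.$$
For each $j$, the last fraction sums over $t$ to at most $|J_k|$. We apply (12), then $\xi P_{\sigma_i,i}\le2p_{\sigma_i,i}$, and then (16):
$$\eta\,\mathbb E\sum_te(x_t^k)\le|J_k|\sum_i\mathbb E\big[\mathbf 1\{\sigma_i\le T\}B_i\,\xi P_{\sigma_i,i}\big]\le2|J_k|\rho_k\le4\mu_{k-1}.$$

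Now apply Lemma B.1 to each $x_t^k$ with $\theta=8$, average over $j\sim p_t$, and use Lemma B.2(b). Summing over $t$ gives
$$\mu_k\le\mu_{k-1}/2+9\bar B.$$
Consequently $\mu_k\le18\bar B$ and $\rho_k\lesssim2^{-k}\bar B$ for all $k$.

Let $k_0=\lceil2\log_2\kappa\rceil$, and let $f$ be the sum of $f^k$ over all slices and all $k\le k_0$. Then $f\le1$ and
$$\Big\langle\frac f{BP}\Big\rangle\lesssim\lambda\bar B\sum_\xi\frac1{h(\xi)}\lesssim\lambda^2\bar B.$$
By (13), we get $\langle f|\Delta|\rangle\lesssim\lambda\sqrt\Lambda\,\bar B$.

For one slice and one $k>k_0$, inequality (13) gives $\langle f^k|\Delta|\rangle\lesssim\sqrt{\Lambda2^{-k}}\,\bar B$. There are $O(\kappa)$ slices, so these terms sum to $O(\sqrt\Lambda\,\bar B)$. This proves (2) with $\Gamma=C\lambda\sqrt\Lambda$.

### B.5 Undirected Graphs

We show that the intermediate pairs with $d_{t,i}\ge z_0$ contribute $O(\bar B)$. By (14), they split into $O(\kappa^2)$ groups of the form
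$$d_{t,i}\in[z,2z),\qquad B_i\in[\beta,2\beta),\qquad z\ge z_0.$$
Fix a group. On it, $P_{t,i}\le s\triangleq T/(\beta^2z)$. Let $\nu=\lceil T/(z\sqrt{z_0})\rceil$ and
$$\rho=\mathbb E\big[B_{i^*}\mathbf 1\{i^*\text{ visits the group at least }\nu\text{ times}\}\big].$$

On the first $\nu-1$ visits of each action, $\langle1/(BP)\rangle\le2\bar B/\sqrt{z_0}$. On the later visits, $\langle1/(BP)\rangle\le12\bar B$ by Lemma B.2(c). By (13), the contribution of the group is at most
$$C\sqrt\kappa\,\Big(z_0^{-1/4}\bar B+\sqrt{\rho\bar B}\Big).\tag{17}$$

To bound $\rho$, let $f_{t,i}=1/\nu$ on the first $\nu$ visits of $i$, and $f_{t,i}=0$ otherwise. Define the random vector
$$X_i=\frac1s\sum_tf_{t,i}\,p_{t,i}.$$
Then $\mathbb EW(X)\ge\rho/(4\beta^2s)=\rho z/(4T)$. By Lemma B.2(d), all loads of $X$ are at most $6T^2/(\nu z_0)\le\theta T$, where $\theta=6z/\sqrt{z_0}\ge16$.

Since $E$ is symmetric, we may charge each edge to its earlier visit. By (12),
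$$\mathbb E\sum_{(j,i)\in E}X_jX_i\le\frac2{s^2}\,\mathbb E\sum_{t,i}f_{t,i}p_{t,i}\sum_{j\in N_i^{in}}\sum_{t'\ge t}f_{t',j}p_{t',j}\le2\,\mathbb E\sum_iX_i.$$
All targets on the support of $X$ lie in $[\beta,2\beta)$, so $\mathbb Ee(X)\le8\,\mathbb EW(X)$. Moreover,
$$\mathbb E\,\mathrm{load}_{i^*}(X)=\frac1s\,\mathbb E\sum_{t,i}B_if_{t,i}\,p_{t,i}\,p_t(N_i^{in})\le\bar B.$$

Apply Lemma B.1 to each realization of $X$, with $\eta=1$ and $j=i^*$. Taking expectations gives $\mathbb EW(X)\le2(\theta+1)\bar B/T$, and hence $\rho\lesssim\bar B/\sqrt{z_0}$.

Summing (17) over the groups gives $O(\kappa^{5/2}z_0^{-1/4}\bar B)=O(\bar B)$. Together with Section B.3, this proves (2) with $\Gamma=C\lambda$. ∎

## C Proofs for the Discussion

### C.1 Proof of Corollary 5.1

Let all targets equal $\beta<T$. The $B$-packings are then the vectors in the definition of $H_{\beta/T}$ that have $x_1=0$.

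If $\beta=2S^*$, the definition of $S^*$ at $\Delta=\beta/T$ gives $TH_{\beta/T}/\beta\le S^*$, so $B$ is admissible. Since $S^*\ge\sqrt T$, we have $n=N$, and Theorem 4.1 gives the upper bound. If $2S^*\ge T$, that bound is trivial.

Conversely, suppose that $B$ is admissible. Every packing has some load at most $\beta$, and therefore has cost at most $2\beta$. Restoring the coordinate $x_1$ and using $\beta^2/T\ge1/2$, we get
$$H_{\beta/T}\le2\beta^2/T+1\le4\beta^2/T.$$
Since $H_\Delta$ is nonincreasing in $\Delta$, this gives $S^*\le4\beta$. The same conclusion is trivial for $\beta\ge T$. Now apply Theorem 3.1 to the achievable constant target $\max\{1,2R_T\}$. The argument for (4) gives $R_T\gtrsim\sqrt T$, so $n\lesssim N$ and $S^*\lesssim\sqrt\lambda\,R_T$. ∎

### C.2 Proof of Theorem 5.2

**Step 1: The graph.** Let $d$ be a large integer, let $q=4^d$, and let $m_r=2^{q/2^r}$ for $r\in[d]$. The actions are the words $(a_1,k_1,\dots,a_d,k_d)$ with $a_r\in\{0,1\}$ and $k_r\in[m_r]$. Two distinct words are adjacent if they first differ in a $k$-coordinate. Thus $\log N\asymp q$ and $\log\log N\asymp d$.

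A *cell of depth $r$* is the set of words with a given prefix ending in $a_r$. The value of $k_r$ divides it into $m_r$ *parts*. For $r<d$, each part consists of two cells of depth $r+1$. A cell of depth $r$ has at most $2^{2q/2^r}$ elements, and any two actions from different parts together observe all of it.

**Step 2: I.i.d. losses.** Every set $U$ of actions splits into at most $2^d$ groups $U_k$, each observed by at most two of its own members, with $\sum_k\log_2|U_k|\le2q$. To see this, start from the two cells of depth one. If $U$ meets two parts of a cell, or the cell has depth $d$, make their intersection a group. Otherwise recurse into the two cells of the only part that $U$ meets, if there is one. The resulting depths $r_k$ satisfy $\sum_k2^{-r_k}\le1$, which proves the claim.

We use successive elimination (Even-Dar et al., 2006). Let $\Delta_*=\sqrt{q/T}$, and run one stage for each $\Delta=\frac12,\frac14,\dots$ with $\Delta\ge\Delta_*$. In a stage, group the survivors as above and set $\gamma=(\Delta_*/\Delta)^2$. Play each observer of $U_k$ for $\lceil\Delta^{-2}\log(2^{d+1}|U_k|/\gamma)\rceil$ rounds. Remove the actions whose empirical mean exceeds the smallest by more than $2\Delta$. After the last stage, play any survivor.

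By Hoeffding's inequality, all estimates in a stage are accurate to $\Delta$, except with probability $\gamma$. Until the first failure, the best action survives and all survivors entering a stage have gap at most $8\Delta$. A first failure at accuracy $\Delta$ therefore costs at most $8T\Delta$. The regret is at most a constant times
$$T\Delta_*+\sum_\Delta\Big(\frac{q(1+\log(1/\gamma))}\Delta+\gamma T\Delta\Big)\lesssim\sqrt{qT}.$$

**Step 3: An adaptive adversary.** Let $T$ be a large multiple of $d$, and let $\delta^2=qd/(400T)$. Draw $i^*$ uniformly and divide the game into $d$ equal epochs. Epoch $r$ has $2^r$ *live* cells of depth $r$, one for each value of $(a_1,\dots,a_r)$. Both cells of depth one are live in the first epoch. Actions outside the live cells have loss $1$.

In each round, the actions in a part $v$ of a live cell share one Bernoulli loss, independently across parts. The part carries a statistic $L_v$, initially $1$. Whenever the learner observes the part, $L_v$ is multiplied by $1+2\delta$ if the loss is $0$, and by $1-2\delta$ otherwise. It is frozen once it exceeds $K_r=m_r^{1/4}$. The part containing $i^*$ has mean $1/2-\delta$ until it is frozen. All other means are $1/2$.

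At the end of epoch $r<d$, each live cell keeps one part, whose two cells become live. The cell containing $i^*$ keeps the part of $i^*$. Every other live cell keeps part $v$ with probability proportional to $L_v$. By construction, distinct live cells are never adjacent.

**Step 4: The learner cannot locate $i^*$.** Let $\mathbb P_0$ be the same process with all means equal to $1/2$ and all kept parts drawn proportionally to $L_v$. Include the kept parts in the history. For a live cell $C$, let $Y_C$ be the product, over earlier epochs, of the final average of $L_v$ over the parts of its ancestor. Multiplying the likelihood ratios of the observations and of the selections gives, for a part $v$ of $C$ in epoch $r$,
$$\mathbb P(i^*\in v,\ \text{history})=2^{-r}\,Y_C\,\frac{L_v}{m_r}\,\mathbb P_0(\text{history}).\tag{18}$$

Index the live cells by $(a_1,\dots,a_r)$, and let $Z_C=Y_C\sum_{v\subseteq C}L_v/m_r$. Under $\mathbb P_0$, given the earlier epochs, the $L_v$ are orthogonal martingales with mean $1$ and second moment at most $2K_r$. For large $d$, therefore,
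$$\mathbb E_0Z_C=1,\qquad \mathbb E_0Z_C^2\le\prod_{r'\le r}\Big(1+\frac{2K_{r'}}{m_{r'}}\Big)\le1+2^{-d}.$$
There are at most $2^d$ live cells, so $\mathbb E_0\max_CZ_C\le2$. By (18), in each round of epoch $r$ the learner plays in the cell of $i^*$ with probability at most $2^{1-r}$. It plays in the part of $i^*$ with probability at most $2K_r/m_r\le1/8$.

**Step 5: The regret.** Let $R$ be the expected regret against $i^*$. We show that $R\ge\delta T/2$, so we may assume $R\le\delta T$. Action $i^*$ always has the smallest mean. Hence the expected number of plays outside the live cells is at most $2R$. In epoch $r$, the part of $i^*$ is thus observed at most $2^{1-r}T/d+2R$ times in expectation.

Each observation has divergence at most $4\delta^2$. As in Step 3 of Appendix A,
$$\mathbb P(\text{the part of }i^*\text{ is frozen in epoch }r)\,\log K_r\le\frac{q2^{-r}}{50}+8\delta^3T+\frac1e.$$
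Here $\log K_r\ge q2^{-r}/6\ge2^d/6$, and $\delta^3T\to0$ as $T\to\infty$. For large $d$ and $T$, the probability is therefore at most $1/4$.

So in every round, with probability at least $1/2$, the part of $i^*$ is not frozen and the learner plays outside it. It follows that $R\ge\delta T/2=\sqrt{qdT}/40$. Some fixed value of $i^*$ gives at least this regret. ∎
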